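\documentclass[aps,pra,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{{\rm tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Dynamical Landauer principle: A direct proof of the one-shot capacity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hsieh bounded the one-shot classical capacity of a finite-dimensional quantum channel, assisted by any set of superchannels, from both sides by the work extractable from the classical correlation that the channel maintains.
Work is measured in \AA berg's model, and the proof joins a quantum coding theorem to a one-shot work extraction theorem through two relative entropies.
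We give a short, self-contained proof that needs none of these ingredients.
It uses a one-line identity for thermal distributions, Markov's inequality, and the union bound.
The idea is that a work extraction process can itself serve as a decoder, because a wrong codeword and the channel output are jointly thermal.
The argument covers a wider range of errors and reduces the one-shot error term by more than three bits.
Separately, we recover Hsieh's entropic bounds by completing a square.
\end{abstract}

\maketitle

\section{Introduction}

A channel that carries messages also maintains correlation, and correlation can be converted into work~\cite{Szilard,Perarnau}.
Hsieh made this connection quantitative~\cite{Hsieh,Companion}.
The main theorem of Ref.~\cite{Hsieh} (Theorem~4 there) states that the one-shot classical capacity, multiplied by $k_BT\ln2$, lies between two measures of transmitted energy, up to a term that depends only on the temperature and the errors.
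This theorem is the basis of the dynamical Landauer principle proposed in that work.

The original proof has three stages.
First, the capacity is bounded by the hypothesis testing relative entropy and the smoothed relative R\'enyi $0$-entropy, following Wang and Renner~\cite{WangRenner} and using the Hayashi--Nagaoka inequality~\cite{HayashiNagaoka}.
Second, the two entropies are compared with the help of data processing.
Third, entropy is converted into work by both directions of \AA berg's work extraction theorem~\cite{Aberg}, whose converse rests on a version of Crooks' fluctuation theorem.
One can shorten the first two stages with Cheng's coding bound~\cite{Cheng} (see also Ref.~\cite{Wilde}) or with a classical one~\cite{PPV}.
That is the simplest route we know from the literature, and it still needs a coding theorem, a work extraction theorem, and an entropy to join them.
We therefore ask:
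\begin{center}
{\em {\bf (Central Question)} Can codes and work extraction processes be turned into each other directly?}
\end{center}

We show that they can, and so prove Hsieh's theorem from its definitions, in a slightly stronger form (Theorem~\ref{Thm:main}).
To decode, the receiver simulates a work extraction process on each candidate codeword paired with the channel output, and accepts the first candidate that yields enough work.
A wrong candidate is independent of the output.
In this task independence is exactly thermal equilibrium, so a wrong candidate rarely yields much work.
Conversely, a code supplies a Szilard engine, whose work is concentrated because two of its exponential moments telescope.
Both directions follow from the same identity (Fact~\ref{Fact}).

The components have well-known origins.
Fact~\ref{Fact} is Jarzynski's equality~\cite{Jarzynski} in \AA berg's model.
Random coding with a threshold decoder is due to Shannon~\cite{Shannon}, and we use the first-acceptance rule of Polyanskiy, Poor, and Verd\'u~\cite{PPV}.
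The engine is the process used by \AA berg~\cite{Aberg}.
One-shot work has also been related to fluctuation relations~\cite{Aberg,YungerHalpern} and to hypothesis testing (see, e.g., Ref.~\cite{Watanabe}).
Our contribution is to use the work itself as the decoding statistic, and to analyse the engine with the identity that analyses the decoder.

Sections~\ref{Sec:framework} and~\ref{Sec:energy} recall the tasks and record the identity.
Section~\ref{Sec:main} proves the main theorem.
The entropic bounds of Ref.~\cite{Hsieh} are no longer needed for it, but they are of independent interest, and Sec.~\ref{Sec:entropic} gives them a short proof as well (Theorem~\ref{Thm:entropic}).
No cited result is assumed in any proof.

\section{Framework}\label{Sec:framework}

We use the definitions of Ref.~\cite{Hsieh}, writing diagonal states as probability distributions and omitting the one-shot subscript ``$(1)$''.
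All systems are finite-dimensional, suprema may be infinite, and $[M]\coloneqq\{1,\dots,M\}$.
Let $\N$ be a channel and $\Theta$ a non-empty set of superchannels.
We use only that $\Pi(\N)$ is a channel for each $\Pi\in\Theta$.

\begin{definition}[Classical Versions and One-Shot Capacity]\label{Def:capacity}
A {\em classical version of $\N$ of size $M$} is a transition matrix
\begin{align}
V(y|u)=\tr\left[E_y\,\Pi(\N)(\rho_u)\right],\qquad u,y\in[M],
\end{align}
where $\Pi\in\Theta$, the $\rho_u$ are states, and $\{E_y\}$ is a positive operator-valued measure (POVM).
Its {\em error} is $1-\frac1M\sum_mV(m|m)$.
The {\em one-shot $\Theta$-assisted classical capacity} $C^\epsilon_\Theta(\N)$ is the supremum of $\log_2M$ over classical versions with error at most $\epsilon$.
\end{definition}

In Ref.~\cite{Hsieh}, $V$ is written $\Pi_M(\N)$.
Suppose that $V$ is preceded by a stochastic map $e(u|m)$ and followed by a stochastic map $d(l|y)$, where $m,l\in[L]$.
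The result is a classical version of size $L$: keep $\Pi$, and take the states $\sum_ue(u|m)\rho_u$ and the POVM elements $\sum_yd(l|y)E_y$.

\section{Work and Energy Transmission}\label{Sec:energy}

\subsection{Work Extraction in \AA berg's Model}

Fix a temperature $0<T<\infty$.
A Hamiltonian is a real function $h$ on a finite set of levels, expressed in units of $k_BT$.
Its partition function is $Z(h)\coloneqq\sum_je^{-h(j)}$, and its thermal distribution is $\gamma_h\coloneqq e^{-h}/Z(h)$.
The model~\cite{Aberg} has two operations.
A {\em level transformation} $h\mapsto h'$ keeps the occupied level $j$ and yields the work $(h-h')(j)$.
A {\em thermalisation} yields no work and replaces the occupied level by an independent sample from the current thermal distribution.

A {\em process} alternates these operations and restores the initial Hamiltonian $h$.
It is thus a finite sequence $(h_0,\dots,h_K)$ with $h_0=h_K=h$, where repetitions are allowed.
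Started from level $j$, it yields the random work
\begin{align}\label{Eq:G}
G(j)\coloneqq(h_0-h_1)(j)+\sum_{k=1}^{K-1}(h_k-h_{k+1})(J_k),
\end{align}
where the $J_k\sim\gamma_{h_k}$ are independent of each other and of the initial level.

\begin{definition}[$\epsilon$-Deterministic Extractable Work]\label{Def:work}
For an initial level $J\sim q$ and $0<\epsilon<1$,
\begin{align}\label{Eq:Wext}
W^\epsilon_{\rm ext}(q,h)\coloneqq k_BT\,\lim_{\tau\downarrow0}\,
\sup\left\{v\in\mathbb{R}\,\middle|\,\Pr\left[|G(J)-v|\le\tau\right]>1-\epsilon\ \text{for some process}\right\}.
\end{align}
\end{definition}

The following fact is all the thermodynamics that we need.

\begin{fact}[Jarzynski's Equality]\label{Fact}
Let $J\sim\gamma_h$. For every Hamiltonian $h'$,
\begin{align}\label{Eq:identity}
\E\,e^{(h-h')(J)}=\frac{Z(h')}{Z(h)}.
\end{align}
Consequently, every process satisfies $\Pr[G(J)\ge w]\le e^{-w}$ for all $w\in\mathbb{R}$.
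\end{fact}

\begin{proof}
The expectation equals $\sum_je^{-h(j)}e^{h(j)-h'(j)}/Z(h)=Z(h')/Z(h)$.
By independence, $\E\,e^{G(J)}=\prod_{k=0}^{K-1}Z(h_{k+1})/Z(h_k)=1$.
Markov's inequality gives the last claim.
\end{proof}

\subsection{Work from Transmitted Correlation}

Let $(X,Y)$ have distribution $q$, with marginals $q_X$ and $q_Y$.
The work extractable from its {\em correlation} is defined by choosing local Hamiltonians that make both marginals thermal~\cite{Perarnau,Hsieh}:
\begin{align}\label{Eq:h}
W^\epsilon_{\rm corr}(q)\coloneqq W^\epsilon_{\rm ext}(q,h),\qquad h(x,y)\coloneqq-\ln q_X(x)-\ln q_Y(y).
\end{align}
Symbols with zero marginal probability are omitted, so that all energies are finite.
Note that
\begin{align}\label{Eq:product}
Z(h)=1,\qquad\gamma_h=q_X\otimes q_Y.
\end{align}

In the energy transmission task, the sender holds $U$ and the receiver holds $X$, with a joint distribution $\eta$ on $[M]\times[M]$.
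A classical version $V$ of size $M$ turns $U$ into $Y$.
The receiver then holds $(X,Y)$, with distribution
\begin{align}\label{Eq:q}
q(x,y)=\sum_u\eta(u,x)V(y|u).
\end{align}

\begin{definition}[Transmitted Energy]\label{Def:transmitted}
$W^\epsilon_{{\rm corr}|\Theta}(\N)$ is the supremum of $W^\epsilon_{\rm corr}(q)$ over all $M$, $\eta$, and $V$.
$W^\epsilon_{\Phi|\Theta}(\N)$ is the same supremum under two restrictions: $U=X$ is uniform on $[M]$, and $\|q_Y-q_X\|_1<2\epsilon$.
\end{definition}

\section{Thermodynamic Bounds on the Capacity}\label{Sec:main}

\subsection{Bounding the One-Shot Capacity by Transmitted Energy}

\begin{theorem}[Capacity and Transmitted Energy]\label{Thm:main}
Let $\N$ be a finite-dimensional channel, $\Theta$ a non-empty set of superchannels, and $0<T<\infty$.
For $0<\omega<\epsilon<1$ and $0<\delta<1-\epsilon$,
\begin{align}\label{Eq:main}
W^\omega_{{\rm corr}|\Theta}(\N)-k_BT\ln\frac{1}{2(\epsilon-\omega)}
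\le(k_BT\ln2)\,C^\epsilon_\Theta(\N)
\le W^{\epsilon+\delta}_{\Phi|\Theta}(\N).
\end{align}
\end{theorem}

Let us check that this contains Theorem~4 of Ref.~\cite{Hsieh}.
That theorem assumes $0<\delta\le\omega<\epsilon\le1-1/\sqrt2$, which lies within our range.
Its upper bound is the same as ours.
Its lower bound subtracts
\begin{align}
k_BT\ln\frac{4\epsilon}{(\epsilon-\omega)^2(1-\omega)}
>k_BT\ln\frac{4}{\epsilon-\omega}
=k_BT\ln\frac{1}{2(\epsilon-\omega)}+3k_BT\ln2,
\end{align}
and therefore follows from Eq.~\eqref{Eq:main}.

\subsection{Proof of Theorem~\ref{Thm:main}}

\begin{proof}[Proof of the upper bound]
Take a classical version of size $M$ with error at most $\epsilon$, and let $U=X$ be uniform, so that $\Pr[X\ne Y]\le\epsilon$.
With $h$ as in Eq.~\eqref{Eq:h}, we have
\begin{align}\label{Eq:diagonal}
\|q_Y-q_X\|_1\le\sum_m\E\left|\mathbf{1}_{Y=m}-\mathbf{1}_{X=m}\right|\le2\epsilon,
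\qquad
\gamma_h(\{x=y\})=\sum_y\frac{q_Y(y)}{M}=\frac1M.
\end{align}
By the first relation, $q$ is admissible for $W^{\epsilon+\delta}_{\Phi|\Theta}(\N)$.
It remains to extract the work $\ln M$ from it.

For integers $n\ge1$ and $k\ge0$, put
\begin{align}
g_k\coloneqq h+\frac{k}{\sqrt n}\,\mathbf{1}_{x\ne y},
\qquad
z_k\coloneqq Z(g_k)=\frac1M+\left(1-\frac1M\right)e^{-k/\sqrt n}.
\end{align}
Run the process $(g_0,g_n,g_{n-1},\dots,g_0)$, which lifts the levels with $x\ne y$ and lowers them again in $n$ equal steps.
The lift costs nothing when $X=Y$.
Let $R$ be the work from the $n$ lowering steps.
Since $g_k-g_{k-1}=-(g_k-g_{k+1})$, Eq.~\eqref{Eq:identity} applies to both $R$ and $-R$.
As $n\to\infty$,
\begin{align}
\E\,e^{R}=\prod_{k=1}^n\frac{z_{k-1}}{z_k}=\frac{z_0}{z_n}\to M,
\qquad
\E\,e^{-R}=\prod_{k=1}^n\frac{z_{k+1}}{z_k}=\frac{z_{n+1}}{z_1}\to\frac1M.
\end{align}
Hence the non-negative variable $\cosh(R-\ln M)-1$ has mean tending to $0$.
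For any $\tau>0$, Markov's inequality gives $\Pr[|R-\ln M|>\tau]<\delta$ once $n$ is large.
Then $\Pr[|G(X,Y)-\ln M|\le\tau]>1-\epsilon-\delta$.
Thus $W^{\epsilon+\delta}_{\rm corr}(q)\ge k_BT\ln M$, and we take the supremum over the classical versions with error at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix any $M$, $\eta$, and $V$, with $q$ and $h$ as in Eqs.~\eqref{Eq:q} and~\eqref{Eq:h}.
Fix a real number $w<W^\omega_{\rm corr}(q)/(k_BT)$.
For small $\tau$, the set in Eq.~\eqref{Eq:Wext}, taken with error $\omega$, contains some $v>w+\tau$.
So there is a process with
\begin{align}\label{Eq:good}
\Pr[G(X,Y)<w]<\omega\qquad\text{for }(X,Y)\sim q.
\end{align}

Let $L\coloneqq\lceil2(\epsilon-\omega)e^w\rceil$, and draw codewords $X_1,\dots,X_L$ independently from $q_X$.
To send $m\in[L]$, the sender draws $U$ from the conditional distribution $\eta(\,\cdot\,|X_m)$ and feeds it into $V$.
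On receiving $Y$, the receiver simulates the process, sampling $G(X_l,Y)$ for each $l\in[L]$.
The receiver outputs the first $l$ with $G(X_l,Y)\ge w$, or $1$ if there is none.

The pair $(X_m,Y)$ has distribution $q$, so by Eq.~\eqref{Eq:good} it misses the threshold with probability less than $\omega$.
For $l\ne m$, the pair $(X_l,Y)$ has distribution $q_X\otimes q_Y=\gamma_h$, so by Fact~\ref{Fact} it reaches the threshold with probability at most $e^{-w}$.
Decoding can fail only if $m$ misses the threshold or some $l<m$ reaches it.
The error, averaged over the codewords, is therefore at most
\begin{align}
\frac1L\sum_{m=1}^L\left[\omega+(m-1)e^{-w}\right]=\omega+\frac{L-1}{2}\,e^{-w}\le\epsilon.
\end{align}
Some fixed choice of codewords thus has error at most $\epsilon$.
Its encoder and decoder are stochastic maps, so it defines a classical version of size $L$ (Sec.~\ref{Sec:framework}).
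Consequently,
\begin{align}
(\ln2)\,C^\epsilon_\Theta(\N)\ge\ln L\ge w-\ln\frac1{2(\epsilon-\omega)}.
\end{align}
Taking the supremum over $w$, and then over $M$, $\eta$, and $V$, completes the proof.
\end{proof}

\section{Entropic Bounds on the Capacity}\label{Sec:entropic}

\subsection{Bounding the One-Shot Capacity by Relative Entropies}

We now turn to the intermediate results of Ref.~\cite{Hsieh}, which the proof above bypasses.
For distributions $q,r$ and states $\rho,\sigma$, define~\cite{Aberg,WangRenner}
\begin{align}
D_0^\epsilon(q\,\|\,r)\coloneqq\max_{\Lambda:\,q(\Lambda)>1-\epsilon}\log_2\frac1{r(\Lambda)},
\qquad
D_h^\epsilon(\rho\,\|\,\sigma)\coloneqq\max_{\substack{0\le Q\le\id\\ \tr(Q\rho)\ge1-\epsilon}}\log_2\frac1{\tr(Q\sigma)}.
\end{align}

\begin{theorem}[Capacity and Relative Entropies]\label{Thm:entropic}
For $\N$, $\Theta$, $\omega$, $\epsilon$, and $\delta$ as in Theorem~\ref{Thm:main},
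\begin{align}
\sup_\xi D_h^\omega(\xi_{BS'}\,\|\,\xi_B\otimes\xi_{S'})-\log_2\frac1{\epsilon-\omega}
\le C^\epsilon_\Theta(\N)
\le\sup_qD_0^{\epsilon+\delta}(q\,\|\,q_X\otimes q_Y).
\end{align}
On the left, $\xi_{BS'}=\sum_xp_x\,\Pi(\N)(\rho_x)\otimes\kappa_x$, where $\Pi\in\Theta$ and $\sum_xp_x\,\rho_x\otimes\kappa_x$ is any finite mixture of product states of the input and a finite-dimensional system $S'$.
On the right, $q$ ranges over the distributions in Eq.~\eqref{Eq:q} with $U=X$ uniform and $\|q_Y-q_X\|_1\le2(\epsilon+\delta)$.
\end{theorem}

This contains Theorems~1 and~2 of Ref.~\cite{Hsieh}, which assume $0<\delta\le\omega<\epsilon\le1/2$ and subtract the larger term $\log_2[4\epsilon/(\epsilon-\omega)^2]$.
The smaller term is not ours: Cheng~\cite{Cheng} obtained it from a trace inequality for the pretty-good measurement, for which Wilde~\cite{Wilde} gave another proof.
Their analysis yields Lemma~\ref{Lemma} below.
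We prove the lemma with a different measurement, for which one completed square suffices.
Its elements solve the equation of Personick's least-squares estimator~\cite{Personick}, and completing the square is the standard argument in that setting.

\subsection{Proof of Theorem~\ref{Thm:entropic}}

\begin{proof}[Proof of the upper bound]
Take a classical version of size $M$ with error at most $\epsilon$, and let $U=X$ be uniform.
By Eq.~\eqref{Eq:diagonal}, $q$ is admissible and the set $\Lambda=\{x=y\}$ has weight $1/M$ under $q_X\otimes q_Y$.
Since $q(\Lambda)\ge1-\epsilon>1-\epsilon-\delta$, we get $D_0^{\epsilon+\delta}(q\,\|\,q_X\otimes q_Y)\ge\log_2M$.
This is the usual converse argument~\cite{WangRenner,Hsieh}.
\end{proof}

\begin{lemma}[Union Bound for State Discrimination]\label{Lemma}
For states $\sigma_1,\dots,\sigma_L$ there is a POVM $\{E_m\}_{m=1}^L$ such that, for every $m$ and every $0\le A\le\id$,
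\begin{align}
\tr(E_m\sigma_m)\ge\tr(A\sigma_m)-\sum_{l\ne m}\tr(A\sigma_l).
\end{align}
\end{lemma}

\begin{proof}
Let $S\coloneqq\sum_l\sigma_l$.
We may assume $S>0$: otherwise compress $A$ to the support of $S$, work there, and finally add the projector onto $\ker S$ to $E_1$.
Put
\begin{align}
E_m\coloneqq2\int_0^\infty e^{-tS}\sigma_me^{-tS}\,dt\ge0.
\end{align}
Then $\sum_mE_m=\int_0^\infty2Se^{-2tS}dt=\id$.
Integrating the derivative of $e^{-tS}\sigma_me^{-tS}$ gives $SE_m+E_mS=2\sigma_m$.
Hence $\tr(SE_m^2)=\tr(E_m\sigma_m)$ and $\tr[S(E_mA+AE_m)]=2\,\tr(A\sigma_m)$, so that
\begin{align}
0\le\tr\left[S(E_m-A)^2\right]=\tr(E_m\sigma_m)-2\,\tr(A\sigma_m)+\tr(SA^2).
\end{align}
As $A^2\le A$, the last term is at most $\sum_l\tr(A\sigma_l)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\xi$ and $0\le Q\le\id$ with $\tr(Q\xi_{BS'})\ge1-\omega$, and put $b\coloneqq\tr[Q(\xi_B\otimes\xi_{S'})]$.
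Define operators $0\le A_x\le\id$ by requiring $\tr(A_x\sigma)=\tr[Q(\sigma\otimes\kappa_x)]$ for all states $\sigma$.
Draw $X_1,\dots,X_L$ independently from $p$, encode $m$ as $\rho_{X_m}$, and decode with the POVM of Lemma~\ref{Lemma} for the states $\sigma_m=\Pi(\N)(\rho_{X_m})$.
For $l\ne m$,
\begin{align}
\E\,\tr(A_{X_m}\sigma_m)=\tr(Q\xi_{BS'})\ge1-\omega,
\qquad
\E\,\tr(A_{X_m}\sigma_l)=b.
\end{align}
By the lemma with $A=A_{X_m}$, the expected error is at most $\omega+(L-1)b$.
So whenever $(L-1)b\le\epsilon-\omega$, some classical version of size $L$ has error at most $\epsilon$.
Take $L=\lceil(\epsilon-\omega)/b\rceil$ (or $L$ arbitrarily large if $b=0$), and optimise over $Q$ and $\xi$.
\end{proof}

\section{Conclusion}

For finite-dimensional channels, and with work measured in \AA berg's model, Hsieh's bounds between one-shot capacity and transmitted energy follow from Eq.~\eqref{Eq:identity} and elementary probability (Theorem~\ref{Thm:main}).
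The reason is Eq.~\eqref{Eq:product}: the thermal state of the work extraction task is the distribution of a wrong codeword paired with the output.
Noncommuting operators arise only in the entropic lower bound (Theorem~\ref{Thm:entropic}), which the thermodynamic statement does not require.

Two questions seem natural.
First, the decoder uses only that thermal states obey the tail bound in Fact~\ref{Fact}.
Which other models of work with this property also admit a matching upper bound on the capacity?
Second, our engine uses many thermalisations.
How closely can the transmitted energy follow the capacity when their number is limited?

\end{document}
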